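# Stochastic Inertial Subgradient Dynamics Without Geometric Damping: Well-Posedness and Strong Order One

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inclusion $dX=V\,dt$, $dV\in-\gamma V\,dt-\partial F(X)\,dt+\sigma(t,X)\,dW$ on $\mathbb R^d$, where $F$ is the sum of a smooth function and an arbitrary Lipschitz convex function. It is the natural model of stochastic FISTA. Without geometric damping, the monotonicity of $\partial F$ gives no contraction, and deterministic solutions can branch. We prove that under non-degenerate noise there is a unique strong solution from every initial state. For every $p<2$, the solution obeys a Lipschitz stability estimate in $L^p$, and this estimate fails for $p>2$. As a consequence, stochastic FISTA converges to the inclusion with strong order one from almost every initial position. It does so up to a logarithm from every initial position when started at rest. The dynamics with implicit Hessian-driven damping converge at the same rates as this damping vanishes. For $\gamma(t)=\alpha/t$ with $\alpha>3$ and decaying noise, the algorithm converges to the inclusion uniformly on the whole time axis.

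## 1 Introduction

### 1.1 Problem Statement

We are interested in the composite problem
$$\min_{x\in\mathbb R^d}F(x):=f(x)+g(x),\tag{P}$$
under the assumption
$$f\in C^1(\mathbb R^d)\text{ has an $L$-Lipschitz gradient},\qquad g:\mathbb R^d\to\mathbb R\text{ is convex and $G$-Lipschitz}.\tag{H$_0$}$$
Examples are $\ell^1$, total variation and nuclear norm regularization. No structure is imposed on the kinks of $g$, which may be dense.

**Inertial inclusions with geometric damping.** Maulen-Soto, Fadili, Attouch and Ochs [1] introduced the system
$$dX=V\,dt,\qquad dV\in-\gamma(t)V\,dt-\partial F(X+\beta(t)V)\,dt+\sigma(t,X+\beta(t)V)\,dW.\tag{S-ISIHD}$$
When $\beta>0$, the variable $Y=X+\beta V$ solves a first-order inclusion driven by $-\beta\,\partial F(Y)$, so monotone operator methods apply. For the choice $\dot\beta=\gamma\beta-1$ made in [1], $Y$ is a time-scaled stochastic subgradient flow and $X$ is an average of it, as in [3].

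**Inertial inclusions without geometric damping.** At $\beta=0$ the system becomes
$$dX=V\,dt,\qquad dV\in-\gamma(t)V\,dt-\partial F(X)\,dt+\sigma(t,X)\,dW,\qquad (X,V)(t_0)=(x_0,v_0).\tag{S-IGS}$$
For $\gamma(t)=\alpha/t$, this is the noisy and non-smooth version of the equation of Su, Boyd and Candès [4]. The reduction to first order is no longer available. The force is discontinuous in the position, whereas the noise acts only on the velocity.

### 1.2 Motivations

Let $h>0$, $t_k=t_0+kh$, $\gamma_k=\gamma(t_k)$ and $\Delta W_k=W_{t_{k+1}}-W_{t_k}$. FISTA [5], with step size $h^2$ and Gaussian gradient errors, reads
$$\begin{cases}y_k=x_k+(1-h\gamma_k)(x_k-x_{k-1}),\\ x_{k+1}=\operatorname{prox}_{h^2g}\big(y_k-h^2\nabla f(y_k)+h\,\sigma(t_k,y_k)\Delta W_k\big).\end{cases}\tag{S-FISTA}$$
Here $x_{-1}=x_0-hv_0$, and we set $v_k=(x_k-x_{k-1})/h$. The subgradient version of the scheme in [1, Appendix A] is
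$$\begin{cases}x_{k+1}=x_k+hv_k,\qquad y_k=x_k+\beta_kv_k,\\ v_{k+1}\in(1-h\gamma_k)v_k-h\,\partial F(y_k)+\sigma(t_k,y_k)\Delta W_k,\end{cases}\tag{S-Euler}$$
with any adapted choice of subgradients.

The extrapolation in (S-FISTA) has length $O(h)$. Its continuous model therefore has $\beta=0$, which is the case that time scaling and averaging do not reach. The program of [1] is to understand algorithms through their continuous models. For non-smooth objectives, this requires knowing that (S-IGS) determines its solution and that the algorithms follow that solution.

### 1.3 Objectives and Contributions

We establish both facts for state-dependent, non-degenerate noise.

- **Well-posedness.** (S-IGS) has a unique strong solution from every initial state (Theorem 3.6). If $F$ is bounded below, this holds for every finite convex $g$.
- **Lipschitz stability.** The distance between two trajectories in $L^p$, $p<2$, is bounded linearly by the difference of their residuals in the equation (Theorem 3.4).
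- **Strong order one.** The distance from (S-IGS) to (S-ISIHD), (S-FISTA) or (S-Euler) is $O(\varepsilon)$, where $\varepsilon$ bounds $\beta$ and $h$ (Theorem 4.1). This holds for almost every $x_0$ and every $v_0$. For $v_0=0$ and every $x_0$, the bound is $O(\varepsilon\log(1/\varepsilon))$.
- **Infinite horizon.** In the accelerated regime, (S-FISTA) converges to (S-IGS) in probability, uniformly in time (Theorem 4.3).
- **Sharpness.** Uniqueness fails without noise, and Lipschitz stability fails for every $p>2$ (Section 5).

The key quantity is the curvature $\int\Delta g(X_t)\,dt$ met by a trajectory. It is large when the trajectory grazes a kink. We show that convexity makes grazing rare enough for this integral to have all moments of order below two.

### 1.4 Relation to prior work

**Non-smooth inertial systems.** Second-order subdifferential inclusions go back to Schatzman [6], who proved existence and found non-uniqueness in the presence of constraints. Non-uniqueness for a time-dependent monotone force appears in [8]. The deterministic inclusion that models FISTA is studied in [7]. The stochastic Lyapunov analysis of [2] allows $\beta=0$ but requires a smooth objective. Smoothness is also assumed in the $O(h)$ bound of [1, Appendix A], where the diffusion coefficient carries an extra factor $\sqrt h$.

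**Regularization by noise.** Kinetic equations with a bounded measurable force are well posed in law [14]. Pathwise uniqueness from every initial state was obtained with more than $2/3$ of a derivative in the position variable [11, 12], and recently for $1/2$-Hölder forces [13]. These conditions exclude jumps. Champagnat and Jabin [10] treat $W^{1,1}$ forces with a bounded initial density, and Bouchut [9] treats the Vlasov equation with a $BV$ force. Neither result gives pathwise uniqueness from a prescribed point for a subgradient force.

**Strong approximation.** Order $1/2$ is known for kinetic equations whose force has fractional regularity in the position [15]. The theory of [16] for discontinuous drifts needs noise transverse to the discontinuity, which fails here. For first-order equations such as $dZ=-\operatorname{sgn}(Z)\,dt+dW$, no method that uses $W$ on a fixed grid has order better than $3/4$ [17, 18]. The inertial dynamic is thus easier to approximate than the first-order one.

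**Borrowed tools.** Estimating convex combinations of two solutions is a classical device [19]. Lemma A.1 adapts the parametrix argument (compare [14]) to random coefficients. Identity (3.3) is the divergence structure underlying Hessian measures [20]. The Lyapunov functions of Section 4.2 come from [4, 5, 24].

### 1.5 Organization of the paper

Section 2 fixes the setting. Section 3 proves stability and well-posedness, and Section 4 derives the approximation results. Section 5 contains the counterexamples. Two auxiliary lemmas are proved in Appendix A.

## 2 Notation and Preliminaries

### 2.1 Notation

$W$ is a $d$-dimensional Brownian motion for a filtration $(\mathcal F_t)$ satisfying the usual conditions. Except in Section 4.2, we translate time so that $t_0=0$ and work on a fixed interval $[0,T]$.

We write $\|\cdot\|_p$ for the $L^p(\Omega)$ norm and $\|\cdot\|$ for the Hilbert–Schmidt norm. For a process $Y$ we put $Y_t^*=\sup_{s\le t}|Y_s|$. The density of $\mathcal N(0,r^2I_d)$ is $\varphi_r$.

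Let $\mathcal C$ be the class of smooth, convex, $1$-Lipschitz functions whose derivatives of every positive order are bounded. It contains the mollifications of every convex $1$-Lipschitz function. An integration by parts gives
$$0\le\Delta\psi*\varphi_r\le\sqrt d/r\qquad(\psi\in\mathcal C).\tag{2.1}$$

The oscillation of the subdifferential is
$$\omega_g(x,r)=\operatorname{diam}\bigcup_{|y-x|\le r}\partial g(y).$$
We call $x_0$ **calm** if $\sup_{r>0}\omega_g(x_0,r)/r<\infty$.

Constants $C$ may depend on $d$, $T$, the data $f,\gamma,\sigma,G$, the exponents, and a bound on the initial state. They may also depend on the constant $c$ in Definition 2.1 and, when calmness is assumed, on the calmness constant. They never depend on $\psi,R,\ell,\lambda,\Lambda,\varepsilon$ or $h$.

### 2.2 Assumptions on volatility and damping

For $\kappa\ge1$, consider the convex set
$$\mathcal M_\kappa=\{S\in\mathbb R^{d\times d}:\ \|S\|\le\kappa,\ \ \langle Su,u\rangle\ge\kappa^{-1}|u|^2\text{ for all }u\}.$$
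Throughout the paper we assume (H$_0$). On each bounded time interval we also assume, for some $\kappa$,
$$\gamma\ge0\text{ is Lipschitz},\qquad \sigma\text{ is $\kappa$-Lipschitz in }(t,x)\text{ with values in }\mathcal M_\kappa.\tag{H$_{\gamma,\sigma}$}$$
The square root of a bounded, Lipschitz, uniformly elliptic covariance satisfies this assumption.

A solution of (S-IGS) or (S-ISIHD) is a continuous adapted pair $(X,V)$ that satisfies the integral form of the system for some progressively measurable selection of subgradients.

### 2.3 Admissible processes

A **kinetic process** is a continuous adapted pair with
$$dX=V\,dt,\qquad dV=b\,dt+\Sigma\,dW,$$
where $b$ is progressively measurable and $\Sigma$ is adapted, absolutely continuous and $\mathcal M_\kappa$-valued.

**Definition 2.1.** A kinetic process with deterministic initial state is **admissible** if there are a continuous, nondecreasing, adapted process $N$ and a constant $c$ such that
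$$|V_t|+|b_t|+\|\dot\Sigma_t\|\le N_t\ \text{ for a.e. }t,\qquad \mathbb P(N_T\ge r)\le c\,e^{-r^2/c}\ \text{ for all }r\ge0.$$
For $R\ge1$ we put $\tau_R=T\wedge\inf\{t:N_t\ge R\}$.

We use three properties of this class.

1. A kinetic process with deterministic initial state and $|b_t|+\|\dot\Sigma_t\|\le C(1+X_t^*+V_t^*)$ is admissible. By Gronwall's lemma one can take $N=C'(1+(\int\Sigma\,dW)^*)$, which has Gaussian tails. In particular, every solution of (S-IGS) is admissible.
2. Convex combinations of two admissible processes are admissible, with the common control $\max(N,N')$.
3. If $(X,V)$ is admissible and $t>0$, then $X_t$ has a density. Indeed, replace $b_s$ by $b_s1_{s<\tau_R}$ and $\Sigma_s$ by $\Sigma_{s\wedge\tau_R}$, apply Lemma A.1, and let $R\to\infty$.

By the third property, almost surely $g$ is differentiable at $X_t$ for a.e. $t$. We can therefore define the **residual**
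$$\mathcal R_t(X)=V_t+\int_0^t\big(\gamma V_s+\nabla F(X_s)\big)\,ds-\int_0^t\sigma(s,X_s)\,dW_s.$$
An admissible process with $X_0=x_0$ solves (S-IGS) if and only if $\mathcal R(X)\equiv v_0$.

### 2.4 Reminder of classical results

**Alexandrov's theorem** [23, Chapter 13]. The subdifferential of a finite convex function is single-valued and differentiable at almost every point. Hence almost every $x_0$ is calm.

**The von Bahr–Esseen inequality** [21]. For martingale differences $d_j$ and $1\le q\le2$, one has $\mathbb E|\sum_jd_j|^q\le2\sum_j\mathbb E|d_j|^q$.

**Semimartingale convergence** [22, Theorem 1.3.9]. Let $Y=Y_0+A-B+M\ge0$, where $A,B$ are continuous, adapted and nondecreasing, and $M$ is a continuous local martingale. If $A_\infty<\infty$ a.s., then a.s. $Y$ has a finite limit and $B_\infty<\infty$.

**Slicing.** Let $Y,\zeta\ge0$ be random variables with $Y\le Y_n$ on $\{n-1\le\zeta<n\}$. For $1\le p<q$, Hölder's inequality gives
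$$\|Y\|_p\le\sum_{n\ge1}\mathbb P(\zeta\ge n-1)^{1/p-1/q}\,\|Y_n\|_q.\tag{2.2}$$

## 3 From curvature to stability

### 3.1 The curvature met by a trajectory

**Proposition 3.1.** *Let $(X,V)$ be a kinetic process on $[0,2]$ with $|b|\le1$ and $\|\dot\Sigma\|\le1$. For all $\psi\in\mathcal C$ and $\Lambda\ge2$,*
$$\mathbb P\Big(\int_1^2\Delta\psi(X_t)\,dt>\Lambda\ \Big|\ \mathcal F_0\Big)\le C\,\frac{\log\big(\Lambda(e+|V_0|)\big)}{\Lambda^2},$$
*where $C$ depends only on $d$ and $\kappa$.*

*Proof.* All probabilities and expectations are conditional on $\mathcal F_0$. Put
$$H_t=\nabla^2\psi(X_t),\qquad \mu_t=\operatorname{tr}H_t,\qquad Z=\int_1^2\mu_t\,dt,\qquad w=e+|V_0|.$$
The bilinear form $Q(A,B)=\operatorname{tr}A\operatorname{tr}B-\operatorname{tr}(AB)$ is nonnegative on positive semidefinite matrices.

*Step 1: one-time estimates.* Let $t\in[1,2]$. By Lemma A.1, the density of $(X_t,V_t)$ is at most $C$ times a product of two Gaussian densities of width comparable to $1$.

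If $\nu$ is a unit eigenvector for the largest eigenvalue of $\nabla^2\psi(y)$, then $|\nabla^2\psi(y)v|\ge\Delta\psi(y)|\langle\nu,v\rangle|/d$. The slab $\{v:|\langle\nu,v\rangle|\le d\delta\}$ has Gaussian measure at most $C\delta$. Together with (2.1), this gives
$$\mathbb E\mu_t\le C,\qquad \mathbb E\big[\mu_t\,1_{|H_tV_t|\le\delta\mu_t}\big]\le C\delta\quad(\delta>0).\tag{3.1}$$

*Step 2: two-time estimates.* Let $1\le s<t\le2$ and $u=t-s$. Apply Lemma A.1 on $[s,t]$ and on $[0,s]$, and integrate out the velocities. The density of $(X_s,X_t)$ at $(y,y')$ is then at most
$$C\,\varphi_{r_1}(y-X_0-sV_0)\,\varphi_{r_2}(y'-y-uV_0),\qquad\text{with }r_1\ge1,\ r_2\ge u.$$
We claim that
$$\mathbb E[\mu_s\mu_t]\le \frac{C}{t-s},\qquad \mathbb E\,Q(H_s,H_t)\le C.\tag{3.2}$$
The first bound follows by using (2.1) twice.

For the second, integration in $y'$ produces $Q(\nabla^2\psi,\nabla^2\bar\psi)(y)$, where $\bar\psi=(\psi*\varphi_{r_2})(\cdot+uV_0)\in\mathcal C$. Expanding the derivatives shows that
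$$Q(\nabla^2\psi,\nabla^2\bar\psi)=\sum_{i,j}\partial_i\partial_j(\partial_i\psi\,\partial_j\bar\psi)-\Delta\langle\nabla\psi,\nabla\bar\psi\rangle.\tag{3.3}$$
We move both outer derivatives onto $\varphi_{r_1}$ and use $|\nabla\psi|,|\nabla\bar\psi|\le1$. This proves (3.2).

*Step 3: large curvature on a short interval forces grazing.* Divide $[1,2]$ into $n=\lceil w^2\Lambda^6\rceil$ equal intervals $I$. Put $S_I=\int_IH_t\,dt$ and $m_I=\operatorname{tr}S_I$.

Let $\Omega_0$ be the event that $V_2^*\le w\Lambda$ and that $V$ oscillates by at most $1/\Lambda$ on every $I$. The fourth moment of each oscillation is at most $Cn^{-2}$, so
$$\mathbb P(\Omega_0^c)\le C\Lambda^{-2}+C\Lambda^4/n\le C\Lambda^{-2}.$$

Work on $\Omega_0$. Let $a\in[1,\Lambda]$, suppose that $m_I>a$, and take $t\in I$ with $\mu_t>0$. The integral $\int_IH_sV_s\,ds$ is an increment of $\nabla\psi(X)$, so it has norm at most $2$. Therefore
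$$|S_IV_t|\le2+m_I/\Lambda\le3m_I/a.$$
Positive semidefinite matrices $A,B$ of trace one satisfy $\|A-B\|^2\le2-2\operatorname{tr}(AB)=2Q(A,B)$. Taking $A=H_t/\mu_t$ and $B=S_I/m_I$, we obtain
$$\frac{|H_tV_t|}{\mu_t}\le\frac3a+w\Lambda\Big(\frac{2Q(H_t,S_I)}{\mu_tm_I}\Big)^{1/2}.$$
Hence either $|H_tV_t|\le4\mu_t/a$, or $\mu_t\le2w^2\Lambda^3Q(H_t,S_I)$. Integrate over $t\in I$, sum over $I$, and use (3.1) and (3.2):
$$\mathbb E\Big[1_{\Omega_0}\sum_Im_I1_{m_I>a}\Big]\le\frac Ca+\frac{Cw^2\Lambda^3}{n}\le\frac Ca.\tag{3.4}$$

*Step 4: conclusion.* Taking $a=\Lambda$ in (3.4) gives $\mathbb P(\Omega_0,\ \max_Im_I>\Lambda)\le C\Lambda^{-2}$. Integrating (3.4) over $a\in[1,\Lambda]$, and using $\mathbb EZ\le C$ for $a<1$, gives
$$\mathbb E\Big[1_{\Omega_0}\sum_Im_I\min(m_I,\Lambda)\Big]\le C\log\Lambda.$$
By separating equal or adjacent intervals from the other pairs, we have
$$Z^2\le3\sum_Im_I^2+\iint_{|t-s|\ge1/n}\mu_s\mu_t\,ds\,dt.$$
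The double integral has expectation at most $C\log n$ by (3.2). Thus $\mathbb E[Z^2;\ \Omega_0,\ \max_Im_I\le\Lambda]\le C\log(w\Lambda)$, and Markov's inequality ends the proof. ∎

**Corollary 3.2.** *Let $(X,V)$ be admissible, $\psi\in\mathcal C$, $1\le q<2$ and $R\ge1$. If $s\ge0$ and $s+2\ell\le T$, then*
$$\mathbb E\Big[\Big(\int_{s+\ell}^{s+2\ell}1_{t<\tau_R}\,\Delta\psi(X_t)\,dt\Big)^q\,\Big|\,\mathcal F_s\Big]^{1/q}\le C\big(R^{1/4}\ell^{-5/8}+R^{7/2}\ell\big).\tag{3.5}$$
*Moreover, for $2\ell\le T$,*
$$\Big\|\int_\ell^{2\ell}\Delta\psi(X_t)\,dt\Big\|_q\le C\ell^{-1/2}\log\big(e+|V_0|/\sqrt\ell\big).\tag{3.6}$$

*Proof.* Stop the coefficients at $\tau_R$, as in Section 2.3. The left side of (3.5) vanishes on $\{s\ge\tau_R\}$, and $|V_s|\le R$ on the complement.

Suppose first that $\ell\le R^{-2}$. The process $r\mapsto(\ell^{-3/2}X_{s+\ell r},\ell^{-1/2}V_{s+\ell r})$ and the function $\ell^{-3/2}\psi(\ell^{3/2}\cdot)$ satisfy the assumptions of Proposition 3.1. Since $q<2$, integrating the tail bounds the left side of (3.5) by
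$$C\ell^{-1/2}\log\big(e+\min(|V_s|,R)/\sqrt\ell\big).$$

If $\ell>R^{-2}$, cut $[s+\ell,s+2\ell]$ into $\lceil R^2\ell\rceil$ equal pieces. Their length lies in $[R^{-2}/2,R^{-2}]$. The previous bound, the tower property and Minkowski's inequality give the bound $CR^3\ell\log(e+R)$.

These two bounds imply (3.5). For (3.6), use them with $s=0$ and an exponent in $(q,2)$, and apply (2.2) with $\zeta=N_T$. ∎

### 3.2 A second-order Gronwall lemma

The bound (3.5) grows as $\ell\to0$, so a first-order Gronwall argument cannot use it. Inertia supplies the missing factor: during a time $\ell$, a new velocity error produces a position error of only $\ell$ times its size.

**Lemma 3.3.** *Let $1\le q\le2$ and $\mathcal D=\{2^{-n}T:n\ge1\}$. Let $\mu\ge0$ be progressively measurable. Assume that there are constants $K_\ell$ such that*
$$\mathbb E\Big[\Big(\int_{s+\ell}^{s+2\ell}\mu_t\,dt\Big)^q\,\Big|\,\mathcal F_s\Big]\le K_\ell^q\qquad(\ell\in\mathcal D,\ 0\le s\le T-2\ell).$$
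*Let $A\ge0$ be continuous, adapted and nondecreasing, and let $\lambda>0$. Put $\mathcal A=A_0+\int_0^Te^{-\lambda s}dA_s$. Then*
$$\Big\|\int_0^Te^{-\lambda t}\mu_t\int_0^tA_r\,dr\,dt\Big\|_q\le40\,\|\mathcal A\|_q\sum_{\ell\in\mathcal D}\ell e^{-\lambda\ell}K_\ell.$$

*Proof.* Give the measure $dA$ an atom of mass $A_0$ at $0$. Then $\int_0^tA_r\,dr=\int_{[0,t]}(t-s)\,dA_s$.

For $\ell\in\mathcal D$, let $I_j=[j\ell,(j+1)\ell)$. Given $0\le s<t<T$, take the largest $\ell$ for which the indices of their cells differ by at least $2$. They then differ by $2$ or $3$, and $\ell\le t-s\le4\ell$. The integral to be estimated is therefore at most
$$\sum_{\ell\in\mathcal D}4\ell e^{-\lambda\ell}\sum_{2\le j<T/\ell}a_j\eta_j,\qquad a_j=\int_{I_{j-3}\cup I_{j-2}}e^{-\lambda s}dA_s,\quad \eta_j=\int_{I_j}\mu_t\,dt.$$

Fix $\ell$ and the parity of $j$. Then $\sum_ja_j\le\mathcal A$. The variable $a_j$ is $\mathcal F_{(j-1)\ell}$-measurable, and $\eta_j$ is $\mathcal F_{(j+1)\ell}$-measurable.

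Let $\bar\eta_j=\mathbb E[\eta_j|\mathcal F_{(j-1)\ell}]\le K_\ell$. The variables $a_j(\eta_j-\bar\eta_j)$ are martingale differences. By the von Bahr–Esseen inequality,
$$\Big\|\sum_ja_j\eta_j\Big\|_q\le K_\ell\|\mathcal A\|_q+4K_\ell\Big(\mathbb E\sum_ja_j^q\Big)^{1/q}\le5K_\ell\|\mathcal A\|_q.$$
Summing over both parities and over $\ell$ proves the lemma. ∎

### 3.3 Lipschitz stability

**Theorem 3.4.** *Let $(X,V)$ and $(X',V')$ be admissible with $X_0=X'_0$, and let $1\le p<q<2$. There is $C$ such that, for every stopping time $\tau\le T$,*
$$\Big\|\sup_{t\le\tau}\big(|X_t-X'_t|+|V_t-V'_t|\big)\Big\|_p\le C\,\Big\|\sup_{t\le\tau}|\mathcal R_t(X)-\mathcal R_t(X')|\Big\|_q.$$
*The constant depends on $g$ only through $G$.*

*Proof.* Write $J=X-X'$, $U=V-V'$ and $D=\mathcal R(X)-\mathcal R(X')$. We may assume $\|D_\tau^*\|_q<\infty$. Use a common control $N$ for the two processes, fix $R\ge1$, and put $\bar\tau=\tau\wedge\tau_R$. Define
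$$M_t=\int_0^{t\wedge\bar\tau}\big(\sigma(s,X_s)-\sigma(s,X'_s)\big)\,dW_s,$$
$$A_t=D^*_{t\wedge\bar\tau}+M_t^*+\int_0^{t\wedge\bar\tau}\big(\gamma|U_s|+L|J_s|+|\nabla g(X_s)-\nabla g(X'_s)|\big)\,ds.$$
For $t\le\bar\tau$ we have $|U_t|\le A_t$ and $|J_t|\le\int_0^tA_r\,dr$.

Let $\lambda\ge1$ and define $\mathcal A$ as in Lemma 3.3. Because of the stopping, $\mathcal A\in L^q$. We bound the contribution of each term of $A$ to $\|\mathcal A\|_q$.

*The residual and the Lipschitz terms.* The residual contributes at most $\|D_\tau^*\|_q$. By Fubini's theorem, $\gamma|U|+L|J|$ contributes at most $C\lambda^{-1}\|\mathcal A\|_q$.

*The martingale.* Since $A_t\le e^{\lambda t}\mathcal A$, we have $|J_t|\le e^{\lambda t}\mathcal A/\lambda$ up to $\bar\tau$. The Burkholder–Davis–Gundy (BDG) inequality gives $\|M_t^*\|_q\le Ce^{\lambda t}\lambda^{-3/2}\|\mathcal A\|_q$. After an integration by parts,
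$$\Big\|\int_0^Te^{-\lambda t}dM_t^*\Big\|_q\le C(1+\lambda T)\lambda^{-3/2}\|\mathcal A\|_q.$$

*The subgradient.* Let $g_n$ be mollifications of $g$. The Hessian of a convex function is bounded in operator norm by its Laplacian. Hence
$$1_{t<\bar\tau}|\nabla g_n(X_t)-\nabla g_n(X'_t)|\le\mu_t\int_0^tA_r\,dr,\qquad \mu_t=1_{t<\tau_R}\int_0^1\Delta g_n\big(\theta X_t+(1-\theta)X'_t\big)\,d\theta.$$
Each convex combination is admissible. By (3.5) and Minkowski's inequality, Lemma 3.3 applies with $K_\ell=CG(R^{1/4}\ell^{-5/8}+R^{7/2}\ell)$. For this choice,
$$\sum_{\ell\in\mathcal D}\ell e^{-\lambda\ell}K_\ell\le C\big(R^{1/4}\lambda^{-3/8}+R^{7/2}\lambda^{-2}\big).$$
Since $\nabla g_n\to\nabla g$ wherever $g$ is differentiable, Fatou's lemma extends the resulting bound from $g_n$ to $g$.

Altogether,
$$\|\mathcal A\|_q\le\|D_\tau^*\|_q+C\big(R^{1/4}\lambda^{-3/8}+R^{7/2}\lambda^{-2}\big)\|\mathcal A\|_q.$$
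Choose $\lambda=C_1R^{7/4}$, with $C_1$ large and independent of $R$. The last term is absorbed, and
$$\|U^*_{\tau\wedge\tau_R}\|_q\le2\exp(C_1TR^{7/4})\,\|D_\tau^*\|_q.$$
Finally, apply (2.2) with $\zeta=N_T$. The series converges because $N_T$ has Gaussian tails and $7/4<2$. The bound on $J$ follows from $J^*_\tau\le TU^*_\tau$. ∎

### 3.4 Moving the point of evaluation

All our approximations evaluate the subgradient near the current position. The next lemma bounds the residual that this creates.

**Lemma 3.5.** *Let $(X,V)$ be admissible, $1\le q<2$, $0<\varepsilon\le1/2$ and $w\ge|V_0|$. Let $r\ge0$ be a measurable process with*
$$\|r_t^*\|_m\le c_m\,\varepsilon\,(w+\sqrt t)\qquad(1\le m<\infty,\ t\le T).$$
*Then, with $C$ depending also on $w$ and $(c_m)$,*
$$\Big\|\int_0^T\omega_g(X_t,r_t)\,dt\Big\|_q\le\begin{cases}C\varepsilon^{2/3}\log(1/\varepsilon)&\text{in all cases},\\ C\varepsilon\log(1/\varepsilon)&\text{if }w=0,\\ C\varepsilon&\text{if $X_0$ is calm}.\end{cases}$$

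*Proof.* Let $\hat g$ be any Lipschitz convex function and $\rho>0$ a deterministic radius. Lemma A.2 and (3.6) give, for every $q'<2$,
$$\Big\|\int_\ell^{2\ell}\omega_{\hat g}(X_t,\rho)\,dt\Big\|_{q'}\le C\operatorname{Lip}(\hat g)\,\rho\,\ell^{-1/2}\log(e+w/\sqrt\ell).\tag{3.7}$$
Put $Y_\ell=\int_\ell^{2\ell}\omega_g(X_t,r_t)\,dt$ for $\ell\in\mathcal D$. Apply (2.2) with $\zeta=r^*_{2\ell}/(\varepsilon(w+\sqrt\ell))$, whose moments are bounded uniformly in $\ell$. This gives
$$\|Y_\ell\|_q\le C\varepsilon\,(1+w/\sqrt\ell)\log(e+w/\sqrt\ell).$$
We also have $Y_\ell\le2G\ell$. Using the latter bound for $\ell<\varepsilon^{2/3}$, and the former otherwise, gives the first estimate. When $w=0$, cutting at $\ell=\varepsilon$ gives the second.

Now suppose that $\omega_g(X_0,\rho)\le K\rho$ for all $\rho$, and let $\ell\ge\varepsilon$. Put $\zeta=r_T^*/\varepsilon+2N_T$. On $\{\zeta<n\}$ and for $t\le2\ell$, we have $r_t\le n\varepsilon$, and the closed ball of center $X_t$ and radius $r_t$ lies in the open ball $B=B(X_0,n\ell)$. Define
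$$\hat g(y)=\sup_{z\in B,\ \xi\in\partial g(z)}\big(g(z)+\langle\xi,y-z\rangle\big)-\langle\nabla g(X_0),y\rangle.$$
This function is convex and $Kn\ell$-Lipschitz, and $g-\hat g$ is linear on $B$. Hence $\omega_g(X_t,r_t)\le\omega_{\hat g}(X_t,n\varepsilon)$ on that event. By (3.7) and (2.2),
$$\|Y_\ell\|_q\le C\varepsilon\,\ell^{1/2}\log(e+w/\sqrt\ell).$$
The sum over $\ell\ge\varepsilon$ is $O(\varepsilon)$. The terms with $\ell<\varepsilon$ contribute at most $4G\varepsilon$. ∎

### 3.5 Existence and uniqueness

**Theorem 3.6.** *For every $(x_0,v_0)\in\mathbb R^{2d}$, the following hold.*

1. *(S-IGS) has a pathwise unique solution, and it is adapted to the filtration of $W$.*
2. *Let $(X',V')$ be the solution from $(x_0',v_0')$, where $\varepsilon=|x_0-x_0'|\le1/2$ and $|v_0-v_0'|\le1$. For $1\le p<2$,*
$$\big\|(X-X')_T^*+(V-V')_T^*\big\|_p\le C|v_0-v_0'|+C\varepsilon^{2/3}\log(1/\varepsilon).$$
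*The last term is zero when $\varepsilon=0$. It can be replaced by $C\varepsilon$ when $x_0$ is calm.*
3. *Statement 1 remains true for any finite convex $g$, provided $\inf F>-\infty$.*

*Proof.* (1) Two solutions are admissible and have the same residual. They coincide by Theorem 3.4.

For existence, mollify $g$ with a kernel supported in the ball of radius $1/n$. Let $(X^n,V^n)$ solve the resulting equation, whose coefficients are Lipschitz. These processes are admissible with a common constant, and
$$|\mathcal R_t(X^n)-v_0|\le\int_0^T\omega_g(X^n_s,1/n)\,ds.$$
By Lemma 3.5 with $w=1+|v_0|$, and by Theorem 3.4, the sequence is Cauchy in $L^p(\Omega;C([0,T]))$. Let $(X,V)$ be its limit.

The process $V-\int\sigma(s,X_s)\,dW_s$ is absolutely continuous, with derivative bounded by $C(1+|X|+|V|)$. Thus $(X,V)$ is admissible, and $g$ is differentiable at $X_t$ for a.e. $t$. At such points $\partial g$ is continuous. Along an a.s. convergent subsequence, therefore, $\nabla g_n(X_t^n)\to\nabla g(X_t)$ for a.e. $t$. Dominated convergence shows that $(X,V)$ is a solution.

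(2) The pair $(\tilde X,V')$, with $\tilde X=X'+x_0-x_0'$, is admissible and starts at position $x_0$. By the BDG inequality,
$$\big\|(\mathcal R(\tilde X)-v_0')_T^*\big\|_q\le C\varepsilon+\Big\|\int_0^T\omega_g(\tilde X_t,\varepsilon)\,dt\Big\|_q.$$
Apply Lemma 3.5 with $w=1+|v_0'|$, and then Theorem 3.4.

(3) On $B(0,n+1)$, the function $g$ agrees with a Lipschitz convex function. Statement 1 then gives a solution up to the exit time $\varrho_n$ of $X$ from $B(0,n)$.

Any solution becomes admissible if it is continued after its exit time with zero drift and frozen volatility. So Theorem 3.4 gives uniqueness up to that time.

Itô's formula for $F(X)+|V|^2/2$ gives $\mathbb E|V_{t\wedge\varrho_n}|^2\le C$ for $t\le T$, uniformly in $n$. Hence $\mathbb EX^*_{T\wedge\varrho_n}\le C$ and $\mathbb P(\varrho_n\le T)\le C/n$. The solution is therefore global. ∎

## 4 From the inclusion to algorithms

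### 4.1 Vanishing geometric damping and strong order one

For $0<\varepsilon\le1/2$, put
$$\Psi(\varepsilon)=\begin{cases}\varepsilon&\text{if $x_0$ is calm},\\ \varepsilon\log(1/\varepsilon)&\text{if $x_0$ is not calm and }v_0=0,\\ \varepsilon^{2/3}\log(1/\varepsilon)&\text{otherwise}.\end{cases}$$

**Theorem 4.1.** *Let $(X,V)$ solve (S-IGS), and let $1\le p<2$.*

1. *If $0\le\beta(t)\le\varepsilon$ on $[0,T]$, then every solution $(X^\beta,V^\beta)$ of (S-ISIHD) from $(x_0,v_0)$ satisfies*
$$\big\|(X^\beta-X)_T^*+(V^\beta-V)_T^*\big\|_p\le C\,\Psi(\varepsilon).$$
2. *If $h\le\varepsilon$ and $0\le\beta_k\le\varepsilon$, then the iterates of (S-FISTA) and of (S-Euler) satisfy*
$$\Big\|\max_{t_k\le T}\big(|x_k-X_{t_k}|+|v_k-V_{t_k}|\big)\Big\|_p\le C\,\Psi(\varepsilon).$$

*Proof.* Fix $q\in(p,2)$. We say that a process $Y$ *has size $\varepsilon$* if $\|Y_t^*\|_m\le C_m\varepsilon(|v_0|+\sqrt t)$ for all $m<\infty$ and $t\le T$.

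In each case we construct an admissible process $(\tilde X,\tilde V)$ that starts from $(x_0,v_0)$, lies within $O(\varepsilon)$ of the approximation in $L^p$, and satisfies
$$\big\|(\mathcal R(\tilde X)-v_0)_T^*\big\|_q\le C\,\Psi(\varepsilon).\tag{4.1}$$
Theorem 3.4 then gives the result.

(1) Let $b^\beta$ be the drift of $V^\beta$, and put $Y^\beta=X^\beta+\beta V^\beta$. Define
$$\tilde V_t=v_0+\int_0^tb_s^\beta\,ds+\int_0^t\sigma(s,X_s^\beta)\,dW_s,\qquad \tilde X_t=x_0+\int_0^t\tilde V_s\,ds.$$
By Gronwall's lemma and the boundedness of $\sigma$, this process is admissible uniformly in $\beta$, and $\beta V^\beta$ has size $\varepsilon$. By the BDG inequality, $\tilde V-V^\beta$ has size $\varepsilon$. So do $\tilde X-X^\beta$ and $\tilde X-Y^\beta$.

The terms of $\mathcal R(\tilde X)-v_0$ involving $\gamma$, $\nabla f$ and $\sigma$ are thus $O(\varepsilon)$ in $L^q$, uniformly in time. The remaining term is bounded by $\int_0^T\omega_g(\tilde X_t,|\tilde X_t-Y_t^\beta|)\,dt$. Lemma 3.5 gives (4.1).

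(2) Let $k(s)=\lfloor s/h\rfloor$ and $M_t=\int_0^t\sigma(t_{k(s)},y_{k(s)})\,dW_s$. Both algorithms satisfy
$$v_k=v_0+h\sum_{j<k}b_j+M_{t_k},\qquad b_j=-\gamma_jv_j-\nabla f(y_j)-\xi_j,\qquad \xi_j\in\partial g(z_j).$$
Here $z_j=y_j$ for (S-Euler) and $z_j=x_{j+1}$ for (S-FISTA). In both cases $b_j$ is $\mathcal F_{t_{j+1}}$-measurable. Since $|\xi_j|\le G$, the discrete Gronwall lemma gives
$$|x_k|+|v_k|+|b_k|\le C(1+M^*_{t_k}).$$

Put $b_{-1}=0$ and $y_{-1}=z_{-1}=x_0$. We delay the drift by one step, so that it is adapted, and define
$$\bar x_t=x_0+\int_0^tv_{k(s)}\,ds,\qquad \tilde V_t=v_0+\int_0^tb_{k(s)-1}\,ds+\int_0^t\sigma(s,\bar x_s)\,dW_s,\qquad \tilde X_t=x_0+\int_0^t\tilde V_s\,ds.$$
Then $(\tilde X,\tilde V)$ is admissible uniformly in $h$.

Write $k=k(t)$. We have $x_k=\bar x_{t_k}$ for (S-Euler), and $x_k=\bar x_{t_k}+h(v_k-v_0)$ for (S-FISTA). Therefore each of $x_k,y_k,y_{k-1},z_{k-1}$ lies within $C\varepsilon\max_{j\le k}|v_j|$ of $\bar x_t$. This bound has size $\varepsilon$. By the BDG inequality, $D_t=\int_0^t\sigma(s,\bar x_s)\,dW_s-M_t$ also has size $\varepsilon$. Moreover,
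$$\tilde V_t-v_k=(M_t-M_{t_k})+D_t-(t_{k+1}-t)\,b_{k-1}.\tag{4.2}$$

The process $P_t=\int_0^t(M_s-M_{t_{k(s)}})\,ds$ has size $\varepsilon$ as well. Indeed,
$$P_{t_k}=\int_0^{t_k}(t_{k(s)+1}-s)\,dM_s,\qquad |P_t-P_{t_k}|\le2hM_t^*.$$
Integrating (4.2) shows that $\tilde X-\bar x$ has size $\varepsilon$. Together with (4.2) at $t=t_k$, this shows that $(\tilde X,\tilde V)$ is within $O(\varepsilon)$ of the iterates on the grid.

It remains to estimate
$$\mathcal R_t(\tilde X)-v_0=\int_0^t\big(b_{k(s)-1}+\gamma\tilde V_s+\nabla F(\tilde X_s)\big)\,ds+\int_0^t\big(\sigma(s,\bar x_s)-\sigma(s,\tilde X_s)\big)\,dW_s.$$
The following bounds hold in $L^q$, uniformly in time.

- The interval $[0,h]$, the terms in $\nabla f$, and the stochastic integral each contribute $O(\varepsilon)$.
- In the friction terms, shifting the index from $k-1$ to $k$ costs $O(h)$, since the sum telescopes. Replacing $\gamma_{k(s)}$ by $\gamma(s)$ also costs $O(h)$. What is left is $\int_0^t\gamma\,d(\tilde X-\bar x)$, which is $O(\varepsilon)$ by integration by parts.
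- The subgradient terms are bounded by $\int_0^T\omega_g(\tilde X_s,|\tilde X_s-z_{k(s)-1}|)\,ds$.

Lemma 3.5 now gives (4.1). ∎

**Remark 4.2.** All moments of the errors are bounded. By interpolation, the mean-square error is at most $C_\eta\Psi(\varepsilon)^{1-\eta}$ for every $\eta\in(0,1)$.

No method that uses only the values $W_{t_k}$ can have order better than one. Already for $d=1$, $F=0$, $\gamma=0$ and $\sigma=1$, the conditional law of $X_{t_n}$ given these values is Gaussian with variance $t_nh^2/12$.

### 4.2 Infinite horizon under $\gamma(t)=\alpha/t$ and $\alpha>3$

**Theorem 4.3.** *Let $t_0>0$, $\alpha>3$ and $\gamma(t)=\alpha/t$. Assume that $f$ is convex and that $\mathcal S=\operatorname{argmin}F\neq\emptyset$. Assume also that $\|\sigma(t,x)\|\le s(t)$, where $s$ is nonincreasing and $\int_{t_0}^\infty t^2s(t)^2dt<\infty$. Then the following hold for every $(x_0,v_0)$.*

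1. *Almost surely, $X_t$ converges to a point of $\mathcal S$, $F(X_t)-\min F=o(t^{-2})$, and $V_t=o(t^{-1})$.*
2. *As $h\to0$, the iterates of (S-FISTA) satisfy*
$$\sup_{k\ge0}\Big(|x_k-X_{t_k}|+t_k^2\,|F(x_k)-F(X_{t_k})|\Big)\to0\quad\text{in probability}.$$

*Proof.* Normalize $\min F=0$.

(1) For $z\in\mathcal S$, let
$$\mathcal E_z(t)=t^2F(X_t)+\tfrac12|(\alpha-1)(X_t-z)+tV_t|^2,\qquad \mathcal W(t)=t^2\big(F(X_t)+\tfrac12|V_t|^2\big).$$
The path $F(X_t)$ is locally Lipschitz, with derivative $\langle\nabla F(X_t),V_t\rangle$ a.e. Up to local martingales, Itô's formula and convexity give
$$d\mathcal E_z\le\big(-(\alpha-3)tF(X)+\tfrac12t^2s^2\big)dt,\qquad d\mathcal W\le\big(2tF(X)-(\alpha-1)t|V|^2+\tfrac12t^2s^2\big)dt.$$
By semimartingale convergence, the first inequality shows that $\mathcal E_z$ converges and that $\int tF(X)\,dt<\infty$. The second then shows that $\mathcal W$ converges and that $\int t|V|^2dt<\infty$. Thus $\int\mathcal W(t)\,dt/t<\infty$, which forces $\mathcal W\to0$.

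It follows that $|X_t-z|$ converges. Almost surely this holds for all $z$ in a countable dense subset of $\mathcal S$, and hence for all $z\in\mathcal S$. Every cluster point of $X$ lies in $\mathcal S$, so $X_t$ converges.

(2) Fix a large $T$, and let $t_K$ be the first grid point after $T$. Let $z$ be the projection of $X_T$ onto $\mathcal S$. For $k\ge K$, put
$$\theta_k=\frac{t_k-h}{(\alpha-1)h},\qquad u_k=x_{k-1}+\theta_k(x_k-x_{k-1}),\qquad E_k=h^2\theta_k^2F(x_k)+\tfrac12|u_k-z|^2.$$
Take $h$ so small that $h^2L\le1$ and $\theta_K\ge1$. We have $1-h\gamma_k=(\theta_k-1)/\theta_{k+1}$ and $\theta_{k+1}^2-\theta_{k+1}\le\theta_k^2$.

With $e_k=\sigma(t_k,y_k)\Delta W_k$, the proximal gradient inequality states that, for every $y$,
$$h^2F(x_{k+1})+\tfrac12|x_{k+1}-y|^2\le h^2F(y)+\tfrac12|y_k-y|^2+h\langle e_k,x_{k+1}-y\rangle.$$
Choose $y=(1-\theta_{k+1}^{-1})x_k+\theta_{k+1}^{-1}z$ and multiply by $\theta_{k+1}^2$. This gives
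$$E_{k+1}\le E_k+h\theta_{k+1}\langle e_k,u_{k+1}-z\rangle.$$
Since the proximal map is nonexpansive, $u_{k+1}$ is within $h\theta_{k+1}|e_k|$ of an $\mathcal F_{t_k}$-measurable point. Hence
$$\mathbb E[E_{k+1}|\mathcal F_{t_k}]\le E_k+h\,t_k^2s(t_k)^2.$$
For $\eta>0$, the maximal inequality for nonnegative supermartingales gives
$$\mathbb P\Big(\sup_{k\ge K}E_k\ge\eta\ \Big|\ \mathcal F_{t_K}\Big)\le\eta^{-1}\Big(E_K+\sum_{k\ge K}h\,t_k^2s(t_k)^2\Big).$$

By Theorem 4.1, $E_K\to\mathcal E_z(T)/(\alpha-1)^2$ and $x_K\to X_T$ in probability as $h\to0$. By (1), both $\mathcal E_z(T)$ and $\sup_{t\ge T}(|X_t-z|+t^2F(X_t))$ tend to $0$ a.s. as $T\to\infty$. The sum in the last display also tends to $0$ as $T\to\infty$, uniformly in $h\le1$.

Each $x_{k+1}$ is a convex combination of $x_k$ and $u_{k+1}$. Therefore $\sup_{k\ge K}(|x_k-z|+t_k^2F(x_k))$ tends to $0$ in probability when $h\to0$ and then $T\to\infty$. The indices $k\le K$ are covered by Theorem 4.1. ∎

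## 5 Sharpness of the results

### 5.1 Branching without noise

**Proposition 5.1.** *There is a Lipschitz convex function $g$ on $\mathbb R^2$ for which $\ddot x+\partial g(x)\ni0$ has two distinct solutions near $t=0$ with $x(0)=(0,0)$ and $\dot x(0)=(1,0)$.*

*Proof.* We use a resonant potential in the manner of von Neumann and Wigner [25]. The function
$$y(s)=\cos(20s)\exp\Big(8\int_0^s\cos^2(20u)\,du\Big)$$
solves $y''=-ky$, where $k(s)=400+320\sin(40s)-64\cos^4(20s)\ge16$.

Put $z(t)=t^{1/2}y(\log t)$. Then $\ddot z=-t^{-2}(k(\log t)+\frac14)z$. As $t\to0$, we have $z=O(t^{9/2})$ and $\dot z=O(t^{7/2})$.

For small $a=\sin t$, define $K(a)=t^{-2}(k(\log t)+\frac14)$ and $Z(a)=z(t)$. Then $K\asymp a^{-2}$, $K'=O(a^{-3})$ and $K''=O(a^{-4})$. Set
$$\Theta(a,u)=\frac{a^2}2-\frac12\int_0^aK'Z^2+\frac12K(a)u^2,$$
with $\Theta=0$ and $\nabla\Theta=0$ at the origin. The two curves $x^\pm(t)=(\sin t,\pm z(t))$ have the required initial data and satisfy $\ddot x^\pm=-\nabla\Theta(x^\pm)$.

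We claim that any two points $x,x'$ of these curves near the origin satisfy
$$\Theta(x')-\Theta(x)-\langle\nabla\Theta(x),x'-x\rangle\ge0.$$
Let $a,a'$ be their first coordinates.

- If $a/a'\in[1/2,2]$, the segment $[x,x']$ lies in the region $\{(a,u):|u|\le a^3\}$. There $\Theta_{aa}=1+O(a^2)$, $\Theta_{au}=O(1)$ and $\Theta_{uu}\asymp a^{-2}$. The Hessian is thus positive definite, and the inequality follows.
- Otherwise, put $m=\max(a,a')$. The left side equals $\frac12(a-a')^2+O(m^7)$, which is at least $m^2/8-O(m^7)\ge0$.

Let $g$ be the supremum of the tangent planes of $\Theta$ at these points. It is convex and Lipschitz. By the claim, $\nabla\Theta(x^\pm(t))\in\partial g(x^\pm(t))$ for small $t$. ∎

### 5.2 The exponent two

**Proposition 5.2.** *Let $d=1$, $f=0$, $\gamma=0$, $\sigma=1$ and $g(x)=a\max(x,0)$, where $a>0$ is sufficiently small. Let $(X,V)$ and $(X',V')$ solve (S-IGS) from $(1,0)$ and $(1,\delta)$ respectively. For every $p>2$,*
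$$\delta^{-1}\|(V-V')_3^*\|_p\to\infty\qquad(\delta\downarrow0).$$

*Proof.* By Girsanov's theorem, $V$ is a Brownian motion on $[0,3]$ under a measure $\mathbb Q$ whose density has all moments. The gap $J=X'-X$ satisfies $\ddot J=-a(1_{X+J>0}-1_{X>0})$. Until $J$ returns to zero, we have
$$3\delta\ge J_t\ge\delta t-aI_t,\qquad I_t=\int_0^t(t-s)1_{|X_s|\le3\delta}\,ds.$$
The lower bound is concave and vanishes at $0$. It is therefore valid at every time at which it is positive.

Let $\ell=\delta^{2/3}$, and consider the times $s_i=1+i\ell\in[1,2]$. Define
$$D_i=\{-\delta/5\le X_{s_i}\le-\delta/10,\ |V_{s_i}|\le\sqrt\ell\}.$$
The Gaussian transition density gives $\mathbb Q(D_i)\asymp\ell^2$, and $\mathbb Q(D_i\cap D_j)\le C\ell^2|i-j|^{-2}$ for $i\ne j$.

We next check that $\mathbb E_{\mathbb Q}[I_{s_i};D_i]\le C\delta\ell^2$.

- For $s\le1/2$, use $\mathbb Q(|X_s|\le3\delta)\le C\delta$ and $\mathbb Q(D_i|\mathcal F_s)\le C\ell^2$.
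- For $s>1/2$, the variance of $X_s$ given $(X_{s_i},V_{s_i})$ is $s^3(s_i-s)^3/(3s_i^3)$. The conditional probability of $\{|X_s|\le3\delta\}$ is thus at most $C\delta(s_i-s)^{-3/2}$, which is integrable against $s_i-s$.

These constants do not depend on $a$. For small $a$, Markov's inequality therefore gives $\mathbb Q(D_i,\ J_{s_i}\ge\delta/2)\ge\mathbb Q(D_i)/2$.

Let $E_i$ be the part of this event on which $X$ stays in $(-\delta/4,0)$ during $[s_i,s_i+\ell]$. Since $\delta=\ell^{3/2}$, scaling and the Markov property give $\mathbb Q(E_i)\ge c\,\ell^2$. By the second moment method,
$$\mathbb Q\Big(\bigcup_iE_i\Big)\ge\frac{\big(\sum_i\mathbb Q(E_i)\big)^2}{\sum_{i,j}\mathbb Q(D_i\cap D_j)}\ge c\,\ell.$$
Hölder's inequality then gives $\mathbb P(\bigcup_iE_i)\ge c_\eta\ell^{1+\eta}$ for every $\eta>0$.

On $E_i$, either $J$ falls to $\delta/4$ during $[s_i,s_i+\ell]$, or $\ddot J=-a$ throughout that interval. In both cases $\sup|\dot J|\ge a\ell/2$ for small $\delta$. Hence
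$$\mathbb E\big[((V-V')_3^*)^p\big]\ge c\,\delta^{2(p+1+\eta)/3}.$$
When $p>2$ and $\eta$ is small, the exponent is less than $p$. ∎

## 6 Conclusion

Under non-degenerate noise, the inertial subgradient inclusion is well posed without geometric damping. It is the limit of the damped inclusions of [1] and of stochastic FISTA. From almost every initial position, the order of approximation is the same as for smooth objectives.

The results have three restrictions. The space is finite-dimensional, and $g$ is finite-valued, so hard constraints are excluded. The constants also depend on the ellipticity of $\sigma$, so noise that vanishes with the step size is not covered. We have not decided whether Lipschitz stability holds at $p=2$, or whether the losses in $\Psi$ at non-calm starting points are necessary.

## A Auxiliary results

**Lemma A.1.** *Let $(X,V)$ be a kinetic process with $|b|\le R$ and $\|\dot\Sigma\|\le R$, where $R\ge1$. For $0<u\le2R^{-2}$, the conditional law of $(X_{s+u},V_{s+u})$ given $\mathcal F_s$ has a density bounded at $(y,v)$ by*
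$$C\,\varphi_{2\kappa u^{3/2}}(y-X_s-uV_s)\;\varphi_{2\kappa u^{1/2}}(v-V_s),$$
*where $C$ depends only on $d$ and $\kappa$.*

*Proof.* For a positive definite matrix $a$, let $P^a_u$ be the semigroup of $dX=V\,dt$, $dV=a^{1/2}dW$. Its kernel from $(x,v)$ is Gaussian, with mean $(x+uv,v)$ and covariance
$$\begin{pmatrix}u^3/3&u^2/2\\u^2/2&u\end{pmatrix}\otimes a.$$
The matrices $a_t=\Sigma_t\Sigma_t^\top$ lie between $\kappa^{-2}I$ and $\kappa^2I$. Put $\bar P=P^{2\kappa^2I}$. Differentiating the kernel shows that, for such $a$ and all $\phi\ge0$,
$$P_u^a\phi+|\partial_aP_u^a\phi|+\sqrt u\,|\nabla_vP_u^a\phi|\le C\bar P_u\phi.$$

Write $Z=(X,V)$, and let $\phi\ge0$ be smooth and bounded, with bounded derivatives. Apply Itô's formula to $r\mapsto P^{a_r}_{t-r}\phi(Z_r)$. Only the terms containing $b_r$ and $\dot a_r$ remain in the drift. For $t-s\le2$, we obtain
$$\mathbb E[\phi(Z_t)|\mathcal F_s]\le C\bar P_{t-s}\phi(Z_s)+CR\int_s^t\frac{\mathbb E[\bar P_{t-r}\phi(Z_r)|\mathcal F_s]}{\sqrt{t-r}}\,dr.$$

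Fix $B\in\mathcal F_s$, and put $m(t)=\mathbb E[1_B\bar P_{s+u-t}\phi(Z_t)]$ for $s\le t\le s+u$. Applying the last inequality to $\bar P_{s+u-t}\phi$ gives
$$m(t)\le Cm(s)+CR\int_s^t(t-r)^{-1/2}m(r)\,dr.$$
One iteration yields $m(t)\le Cm(s)+CR^2\int_s^tm(r)\,dr$. By Gronwall's lemma, $m(s+u)\le Cm(s)$. The conditional law is thus dominated by $C\bar P_u(Z_s,\cdot)$, whose density obeys the stated bound. ∎

**Lemma A.2.** *For every Lipschitz convex $g$, every $x\in\mathbb R^d$ and every $r>0$,*
$$\omega_g(x,r)\le C_d\,r\,\Delta(g*\varphi_r)(x).$$

*Proof.* Subtracting an affine function changes neither side, so we may assume $g\ge0=g(x)$. Integration by parts and convexity give
$$r^2\Delta(g*\varphi_r)(x)=\int\langle\nabla g(x+y),y\rangle\varphi_r(y)\,dy\ge\int g(x+y)\varphi_r(y)\,dy=:m.$$
If $|z-x|\le2r$, Jensen's inequality bounds $g(z)$ by the mean of $g$ over $B(z,r)$. This mean is at most $C_dm$, because $\varphi_r\ge c_dr^{-d}$ on $B(0,3r)$.

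Now let $|z-x|\le r$ and $0\ne\xi\in\partial g(z)$. Then $r|\xi|\le g(z+r\xi/|\xi|)\le C_dm$, which proves the lemma. ∎
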